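# ERRORS-IN-VARIABLES REGRESSION WITH HEAVY-TAILED RESPONSES AND ARBITRARY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal rates for nonparametric regression with errors in variables are known when the response has a finite variance and the covariate has a regular density. We determine what becomes of them when these conditions are removed. Let the regression function of a single covariate have Hölder smoothness $k$, let the response have a moment of order $q\in(1,2]$, and put $\kappa=q/(q-1)$. Let the error distribution be known and ordinary smooth of order $\beta$, with mild bounds on two derivatives of its characteristic function. For a regular covariate density and bounded conditional moments, the optimal local and $L_p$ rate ($p<\infty$) is $n^{-k/(k\kappa+2\beta+1)}$. If $q<2$ and $\beta>0$, no estimator linear in the responses attains this local rate. For an arbitrary covariate distribution $P_X$ and only an unconditional moment, the optimal rate in $L_p(P_X)$ on an interval, $2\le p<\infty$, is $n^{-k/(k\kappa+2\beta+1)}+n^{-1/(p\kappa)}$, apart from a logarithmic gap when the two terms coincide. For super smooth errors, the classical logarithmic $L_p$ rate survives the removal of both conditions.

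*Abbreviated title.* Errors in variables under weak assumptions.

*AMS subject classification.* Primary 62G08. Secondary 62C20, 62G20, 62G35.

*Key words and phrases.* Deconvolution; Distribution-free regression; Heavy tails; Minimum distance; Optimal rates of convergence.

## 1 Introduction

Regression on a mismeasured covariate has a well developed nonparametric theory. It starts with Fan and Truong (1990, 1993) and continues in Comte and Taupin (2005), Delaigle, Fan and Carroll (2009) and Meister (2009); see Loustau (2012) for classification. These works assume a response with finite variance and place conditions on the density of the covariate. For exactly measured data, much is known without such assumptions. See Györfi et al. (2002) for arbitrary covariates, and Bubeck et al. (2013), Devroye et al. (2016), Sun et al. (2020) and Li and Neykov (2026) for heavy tails. This paper removes the two assumptions in the presence of measurement error.

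Let $(X,Z)$ be a pair of real random variables and let $m(x)=E(Z|X=x)$. We observe $n$ independent copies of $(Y,Z)$, where $Y=X+\varepsilon$ and the error $\varepsilon$ has a known distribution and is independent of $(X,Z)$. For $k$-smooth $m$ and ordinary smooth errors of order $\beta$, the classical rate is $n^{-k/(2k+2\beta+1)}$. Fan and Truong (1990) state it for a class that also restricts the density of $X$ and the conditional moments of $Z$. Their Remark 3 observes that the moment restriction plays no part in their lower bound. This leaves three questions: (a) What is the optimal rate when $Z$ has only $q\le2$ moments? (b) Can a weighted average of the responses attain it? (c) What remains if nothing is assumed about the distribution of $X$, and accuracy is measured under that distribution?

Put $\kappa=q/(q-1)$. For a regular covariate density and bounded conditional moments, the answer to the first question is $n^{-k/(k\kappa+2\beta+1)}$. Heavy tails and measurement error thus enter the denominator of the exponent through separate terms. The rate is attained by truncating the responses before deconvolving.

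The answer to the second question is negative when $q<2$ and $\beta>0$. However the weights are computed from $Y_1,\ldots,Y_n$, the local rate of a weighted average is at best $n^{-k/(k\kappa+\kappa\beta+1)}$. Here the two difficulties multiply. The gap disappears if either of them is absent.

The third question takes most of the work. We keep only the smoothness of $m$ and a bound on $E|Z|^q$, so the covariate may be discrete or singular. For $2\le p<\infty$, the optimal $L_p(P_X)$ rate on an interval is unchanged if $k(p-1)\kappa<2\beta+1$. It is $n^{-1/(p\kappa)}$ if $k(p-1)\kappa>2\beta+1$, and on the dividing line our bounds differ by a logarithmic factor. A single minimum distance estimator, which has no bandwidth, attains these upper bounds for all $p$. It also attains the classical logarithmic rate for super smooth errors. The lower bounds need mild additional conditions on the error distribution, given in Section 4.

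When $q=2$, the term $n^{-1/(2p)}$ is forced by any nondegenerate error, even for bounded responses. By contrast, without error and with bounded responses, the $L_2$ rate $n^{-k/(2k+1)}$ holds for every covariate distribution on a bounded interval [Györfi et al. (2002), Chapter 19]. A different saturation effect, for linear prediction from noisy covariates in high dimension, was found by Dang et al. (2027).

Section 2 constructs the estimators and Section 3 gives their rates. Lower bounds are in Section 4, further comments in Section 5, and proofs in Section 6.

## 2 Estimators

Fix $k>0$, $B\ge1$ and $1<q\le2$. Let $r$ be the largest integer less than $k$. Let $\Sigma$ be the set of functions $g$ on $\mathbf R$ with
$$|g^{(j)}|\le B\quad(0\le j\le r),\qquad |g^{(r)}(x)-g^{(r)}(y)|\le B|x-y|^{k-r}.$$
Write $P$ for the distribution of $(X,Z)$, and define
$$\mathcal G=\{P:\ m\text{ has a version in }\Sigma,\ \ E|Z|^q\le B\}.\tag{2.1}$$
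The error has distribution $F_\varepsilon$ and characteristic function $\phi_\varepsilon$. In Sections 2 and 3, $\phi_\varepsilon$ has no zeros.

**A truncated kernel estimator.** Let $\phi_K$ be an even $C^\infty$ function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. Let $K$ be its inverse Fourier transform. The deconvolution kernel of Stefanski and Carroll (1990), with bandwidth $h$, is
$$K_n(x)=\frac1{2\pi}\int e^{-itx}\frac{\phi_K(t)}{\phi_\varepsilon(t/h)}\,dt.$$
It satisfies
$$E\{K_n((x-Y)/h)\,|\,X,Z\}=K((x-X)/h).\tag{2.2}$$
Put $\hat f_n(x)=(nh)^{-1}\sum_jK_n((x-Y_j)/h)$ and
$$\tilde m_n(x)=\frac{(nh)^{-1}\sum_jK_n((x-Y_j)/h)\,Z_j1\{|Z_j|\le T\}}{\max\{\hat f_n(x),B^{-1}\}}.\tag{2.3}$$
This is the estimator of Fan and Truong with a guarded denominator and the usual truncation for heavy tails. By (2.2), the bias from truncation passes through $K$ rather than $K_n$, so deconvolution does not amplify it.

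**A minimum distance estimator.** When $X$ may have no density, we fit the whole distribution $P$, following the principle of Wolfowitz (1957). If $q=2$, let $\mathcal V$ consist of the two functions $1$ and $z$. If $q<2$, let it consist of $1$ and
$$v_T(z)=T^{q/2-1}z1\{|z|\le T\},\qquad T=1,2,4,\ldots.$$
In both cases $\sum_{v\in\mathcal V}v(z)^2\le C(1+|z|^q)$. Define
$$\hat\phi_n(t;v)=\frac1n\sum_jv(Z_j)e^{itY_j},\qquad \phi_P(t;v)=\phi_\varepsilon(t)E_P\{v(Z)e^{itX}\},$$
and
$$\|g\|_*^2=\sup_{1\le\lambda\le n}\frac1{2\lambda}\int_{-\lambda}^\lambda|g(t)|^2dt,\qquad D_n(P)^2=\sum_{v\in\mathcal V}\|\hat\phi_n(\cdot;v)-\phi_P(\cdot;v)\|_*^2.$$
Choose $\hat P\in\mathcal G$ with
$$D_n(\hat P)\le\inf_{P\in\mathcal G}D_n(P)+n^{-1/2},\tag{2.4}$$
and let $\hat m_n\in\Sigma$ be its regression function. The underlying normed space is separable. Taking the first admissible member of a fixed countable dense subset therefore makes $\hat m_n$ measurable.

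## 3 Performance of the estimators

We use the two customary types of error distribution. All constants below are positive.

- Super smooth of order $\beta>0$:
$$A_0\exp(-|t|^\beta/\gamma_0)\le|\phi_\varepsilon(t)|\le A_1\exp(-|t|^\beta/\gamma_1)\quad\text{for all }t.\tag{3.1}$$
- Ordinary smooth of order $\beta\ge0$:
$$A_0(1+|t|)^{-\beta}\le|\phi_\varepsilon(t)|\le A_1(1+|t|)^{-\beta}\quad\text{for all }t.\tag{3.2}$$

Normal and Cauchy errors are of the first type. Gamma and double exponential errors are of the second, and $\beta=0$ includes exact measurement.

Fix $a<b$. The global risk of an estimator $m_n^*$ is
$$R_p(m_n^*,P)=\Big\{E\int_{[a,b]}|m_n^*-m|^p\,dP_X\Big\}^{1/p}.$$
Besides $\mathcal G$, we consider the regular subclass in which $X$ has a density $f_X$:
$$\mathcal F=\Big\{P\in\mathcal G:\ f_X\in\Sigma,\ \ \min_{[a,b]}f_X\ge B^{-1},\ \ E(|Z|^q|X)\le B\Big\}.\tag{3.3}$$
This is essentially the class of Fan and Truong, with $q$ moments. On $\mathcal F$, the loss is equivalent to the ordinary $L_p$-loss on $[a,b]$.

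### 3.1 Super smooth error distributions

In this case the weaker assumptions cost nothing.

**Theorem 1.** *If the left inequality of (3.1) holds, then for every $1\le p<\infty$,*
$$\sup_{P\in\mathcal G}R_p(\hat m_n,P)=O\big((\log n)^{-k/\beta}\big).$$

### 3.2 Ordinary smooth error distributions

Recall that $\kappa=q/(q-1)\ge2$, and put
$$\rho_n=n^{-k/(k\kappa+2\beta+1)}.$$
We begin with the regular class.

**Theorem 2.** *Suppose the left inequality of (3.2) holds. In (2.3), take $h=n^{-1/(k\kappa+2\beta+1)}$ and $T=h^{-k(\kappa-1)}$. Then for every $1\le p<\infty$,*
$$\sup_{P\in\mathcal F}\ \sup_{a\le x\le b}E|\tilde m_n(x)-m(x)|^p=O(\rho_n^p),\qquad \sup_{P\in\mathcal F}R_p(\tilde m_n,P)=O(\rho_n).$$

**Remark 1.** The order of the moment required in (3.3) of Fan and Truong (1990) is one for $p<2$ and grows with $p$. Theorem 2 and Theorem 5 below show that the order needed for the classical rate is exactly two, for every finite $p$.

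The next theorem drops all three conditions in (3.3).

**Theorem 3.** *Suppose the left inequality of (3.2) holds, and let $2\le p<\infty$. Then*
$$\sup_{P\in\mathcal G}R_p(\hat m_n,P)=\begin{cases}O(\rho_n),&k(p-1)\kappa<2\beta+1,\\ O\big(n^{-1/(p\kappa)}(\log n)^{1/p}\big),&k(p-1)\kappa=2\beta+1,\\ O\big(n^{-1/(p\kappa)}\big),&k(p-1)\kappa>2\beta+1.\end{cases}$$

Since $R_p\le R_2$ for $p<2$, the rate $\rho_n$ also holds for $1\le p<2$ when $k\kappa<2\beta+1$.

The difficulty in Theorem 3 is that the fitted and true covariate distributions may be mutually singular, while $m$ may have fewer derivatives than deconvolution consumes. The proof cuts $[a,b]$ into intervals. On each, either $\hat m_n-m$ is negligible or a *polynomial* runs between the graphs of $\hat m_n$ and $m$. In the second case the two fits can be compared through infinitely smooth test functions, using only the positivity of the two covariate distributions.

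**Remark 2.** The table gives the rates for $k=2$ and double exponential errors ($\beta=2$). Their optimality, and the second row, follow from Section 4.

| *Problem* | $q=2$ | $q=3/2$ |
|---|---|---|
| $\mathcal F$, local or any $p<\infty$ | $n^{-2/9}$ | $n^{-2/11}$ |
| $\mathcal F$, local lower bound for linear estimators | $n^{-2/9}$ | $n^{-2/13}$ |
| $\mathcal G$, $p=2$ | $n^{-2/9}$ | $n^{-1/6}$ |
| $\mathcal G$, $p=4$ | $n^{-1/8}$ | $n^{-1/12}$ |

## 4 Rate Optimality

Throughout this section, $B$ is large enough that the Cauchy density $f_0(x)=1/\{\pi(1+x^2)\}$ belongs to $\Sigma$ and is at least $B^{-1}$ on $[a,b]$. Infima are over all estimators unless stated otherwise. Each bound holds for large $n$, with a constant $c>0$ free of $n$, and for every $1\le p<\infty$.

The first result is a version of Theorem 5 of Fan and Truong (1990), included for completeness.

**Theorem 4.** *If the right inequality of (3.1) holds and $E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$, then*
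$$\inf_{m_n^*}\sup_{P\in\mathcal F}R_p(m_n^*,P)\ge c(\log n)^{-k/\beta}.$$

For ordinary smooth errors we assume that $\phi_\varepsilon$ is twice continuously differentiable, with
$$|\phi_\varepsilon^{(j)}(t)|\le A_1(1+|t|)^{-\beta},\qquad j=0,1,2.\tag{4.1}$$
Gamma and double exponential errors satisfy this condition.

**Theorem 5.** *Under (4.1), for every $x\in[a,b]$,*
$$\inf_{m_n^*}\sup_{P\in\mathcal F}E|m_n^*(x)-m(x)|\ge c\rho_n,\qquad \inf_{m_n^*}\sup_{P\in\mathcal F}R_p(m_n^*,P)\ge c\rho_n.$$

Call an estimator *linear* if $m_n^*(x)=\sum_jW_{n,j}(x;Y_1,\ldots,Y_n)Z_j$, with arbitrary measurable weights. Deconvolution kernel and local polynomial estimators have this form when their bandwidths do not depend on the responses.

**Theorem 6.** *Under (4.1), for every $x\in[a,b]$,*
$$\inf_{m_n^*\ \rm linear}\ \sup_{P\in\mathcal F}E|m_n^*(x)-m(x)|\ge c\,n^{-k/(k\kappa+\kappa\beta+1)}.$$

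This is slower than $\rho_n$ by a power of $n$ exactly when $q<2$ and $\beta>0$. The last theorem accounts for the other term in Theorem 3.

**Theorem 7.** (i) *For every error distribution,*
$$\inf_{m_n^*}\sup_{P\in\mathcal G}R_p(m_n^*,P)\ge c\,n^{-1/(p\kappa)}.$$
(ii) *If $\varepsilon$ is not almost surely constant, then*
$$\inf_{m_n^*}\ \sup_{P\in\mathcal G:\ |Z|=1}R_p(m_n^*,P)\ge c\,n^{-1/(2p)}.$$

**Remark 3.** Under (3.2) and (4.1), Theorems 3, 5 and 7 show that the minimax risk over $\mathcal G$ has the exact order $\rho_n+n^{-1/(p\kappa)}$, for $2\le p<\infty$ and $k(p-1)\kappa\ne2\beta+1$. Part (i) of Theorem 7 is caused by the unconditional moment bound and is present even without error; Li and Neykov (2026) note a related effect. Part (ii) is caused by the error. All the lower bounds hold even if $P_X$ is known.

**The basic construction.** We combine the reduction of Fan and Truong to a density problem with the rare large values used in lower bounds for heavy-tailed means [Devroye et al. (2016)]. Let $X$ have density $f$. For $T\ge1$ and $|m|\le T^{1-q}/2$, let $Z\in\{0,T,-T\}$ with
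$$P(Z=\pm T\,|\,X=x)=\tfrac12T^{-q}\{1\pm T^{q-1}m(x)\}.\tag{4.2}$$
Then $E(Z|X)=m(X)$ and $E(|Z|^q|X)=1$.

Put $f_Y=f*F_\varepsilon$. The density of $(Y,Z)$ at $Z=0$ does not involve $m$. At $Z=\pm T$ it equals
$$\tfrac12T^{-q}f_Y\pm\tfrac12T^{-1}(mf)*F_\varepsilon\ \ge\ \tfrac14T^{-q}f_Y.$$
Hence the distributions of $(Y,Z)$ for two functions $m$ and $m'$ satisfy
$$\chi^2\le2T^{q-2}\int\frac{[\{(m-m')f\}*F_\varepsilon]^2}{f_Y}\,dy.\tag{4.3}$$
The factor $T^{q-2}$ is the effect of heavy tails, and the integral is the effect of measurement error. This product form explains the shape of $\rho_n$.

## 5 Concluding Remarks

We have examined which of the usual side conditions in errors-in-variables regression affect the optimal rates. Under the conditions stated above, the findings are these.

- With super smooth errors, any moment of order above one suffices for the classical $L_p$ rate, $p<\infty$. No condition on the covariate is needed.
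- With ordinary smooth errors and a regular covariate, two conditional moments are necessary and sufficient for the classical rate. With fewer moments and $\beta>0$, locally optimal estimators must be nonlinear in the responses.
- With an arbitrary covariate and $p\ge2$, smoothness beyond $k=(2\beta+1)/\{(p-1)\kappa\}$ brings no further gain in the exponent.

Two cases over $\mathcal G$ are not settled here. When $k(p-1)\kappa=2\beta+1$ and $p\ge2$, the bounds differ by $(\log n)^{1/p}$. When $p<2$ and $k\kappa\ge2\beta+1$, we have no matching bounds. The estimator $\hat m_n$ uses $k$, $q$ and $B$, and we do not address its computation.

## 6 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $k,q,B,p,a,b$, the kernel, the error distribution, and any integers fixed in the argument.

### 6.1 Proof of Theorem 1

We first derive a risk bound valid for every error distribution with nonvanishing $\phi_\varepsilon$. It rests on three lemmas. The first uses the transference argument of Calderón (1968).

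**Lemma 6.1.** *If $Ev(Z)^2<\infty$, then $E\|\hat\phi_n(\cdot;v)-\phi_P(\cdot;v)\|_*^2\le Cn^{-1}Ev(Z)^2$.*

**Proof.** Let $\omega_1,\ldots,\omega_n$ be independent and uniform on the unit circle, independently of the data. Put $\Gamma(t)=\sum_j\omega_jv(Z_j)e^{itY_j}$. If $e_j$ is the sign of $\mathrm{Re}\,\omega_j$, then $E(\omega_j|e_j)=2e_j/\pi$. Symmetrization and Jensen's inequality therefore bound the left side of the assertion by $\pi^2n^{-2}E\|\Gamma\|_*^2$.

Condition on the data, and write $E'$ for the conditional expectation. The process $\Gamma$ is then stationary, and
$$E'|\Gamma(0)|^4\le2\Big\{\sum_jv(Z_j)^2\Big\}^2.$$
For $|s|\le n$, the quantity $\|\Gamma(s+\cdot)\|_*^2$ is at most the Hardy–Littlewood maximal function of $|\Gamma|^21_{[-2n,2n]}$ at $s$. The maximal operator is bounded on $L_2$, so
$$2nE'\|\Gamma\|_*^4=\int_{-n}^nE'\|\Gamma(s+\cdot)\|_*^4\,ds\le C\int_{-2n}^{2n}E'|\Gamma(t)|^4dt\le Cn\Big\{\sum_jv(Z_j)^2\Big\}^2.$$
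Thus $E'\|\Gamma\|_*^2\le C\sum_jv(Z_j)^2$, and the lemma follows. ∎

Summing over $\mathcal V$ gives $ED_n(P)^2\le C/n$ for $P\in\mathcal G$. By (2.4) and the triangle inequality,
$$\Delta:=\Big\{\sum_{v\in\mathcal V}\|\phi_{\hat P}(\cdot;v)-\phi_P(\cdot;v)\|_*^2\Big\}^{1/2}\quad\text{satisfies}\quad E\Delta\le Cn^{-1/2}.\tag{6.1}$$

The next two lemmas are deterministic. Let $P_1,P_2\in\mathcal G$ have regression functions $m_1,m_2\in\Sigma$ and covariate distributions $\mu_1,\mu_2$. Put $d=m_1-m_2$. Enlarging the interval, we may assume that $a$ and $b$ are integers. Let $h=2^{-J}$ with $J\ge0$ an integer.

Consider the closed dyadic intervals $I\subset[a,b]$ of lengths $\ell\in\{1,1/2,\ldots,h\}$. For such an interval, with center $x_I$, write $u=(x-x_I)/\ell$ and $I^*=\{x:|u|\le1\}$. Call $I$ *steep* if, for some $j\in\{0,\ldots,r\}$,
$$|d^{(j)}|\ge2^{k+2}B\,\ell^{k-j}\quad\text{throughout }I^*.\tag{6.2}$$
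Stopping rules of this kind go back to Fefferman and Phong (1978).

If $I$ is not steep, each inequality in (6.2) fails somewhere on $I^*$. The oscillation of $d^{(r)}$ on $I^*$ is at most $C\ell^{k-r}$, so downward induction on $j$ gives
$$\sup_{I^*}|d^{(j)}|\le C\ell^{k-j},\qquad 0\le j\le r.\tag{6.3}$$
Let $\mathcal W$ be the family of maximal steep intervals. No interval of length one is steep, since $|d^{(j)}|\le2B$. Each $I\in\mathcal W$ therefore has a parent $I_1$ that is not steep. As $I^*\subset I_1^*$, (6.3) also holds for $I\in\mathcal W$. A point of $[a,b]$ not covered by $\mathcal W$ lies in an interval of length $h$ that is not steep, so $|d|\le Ch^k$ there.

The following separation lemma uses Helly's theorem as it is used in Chebyshev approximation [Rademacher and Schoenberg (1950)].

**Lemma 6.2.** *For each $I\in\mathcal W$ there are polynomials $S_I$ and $Q_I$ of degree at most $r$, with coefficients in the variable $u$ bounded by $C$, such that*
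$$S_I(m_1-Q_I)\ge c\,\ell^{-k}d^2\quad\text{and}\quad S_I(m_2-Q_I)\le0\quad\text{on }I^*,\tag{6.4}$$
$$|m_i-Q_I|\le C\ell^k(1+|u|)^k\quad\text{on }\mathbf R,\qquad i=1,2.\tag{6.5}$$

**Proof.** Let $j$ be as in (6.2), and put $\bar m=(m_1+m_2)/2$. We first find a polynomial $Q_I$ of degree at most $r$ with
$$|\bar m-Q_I|\le|d|/4\quad\text{on }I^*.\tag{6.6}$$
At each point, (6.6) confines the coefficients to a closed convex subset of $\mathbf R^{r+1}$. The intersection of these sets over $r+1$ distinct points is compact. By Helly's theorem, it suffices to satisfy (6.6) at any $r+2$ points $x_0<\cdots<x_{r+1}$ of $I^*$.

Put $w_i=1/\prod_{l\ne i}(x_i-x_l)$. Numbers $y_i$ are the values at the $x_i$ of a polynomial of degree at most $r$ if and only if $\sum_iw_iy_i=0$. So we need
$$\Big|\sum_iw_i\bar m(x_i)\Big|\le\frac14\sum_i|w_i|\,|d(x_i)|.\tag{6.7}$$
Let $\delta=x_{r+1}-x_0\le2\ell$, and use square brackets for divided differences. By the mean value theorem for divided differences, the left side of (6.7) equals
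$$\delta^{-1}\big|\bar m[x_1,\ldots,x_{r+1}]-\bar m[x_0,\ldots,x_r]\big|\le B\delta^{k-r-1}/r!.$$
On the right, keep only the terms with $i\le j$, and bound $|x_i-x_l|$ by $\delta$ for $l>j$. With (6.2), this gives
$$\sum_i|w_i||d(x_i)|\ge\delta^{j-r-1}\big|d[x_0,\ldots,x_j]\big|\ge\delta^{j-r-1}\,\frac{2^{k+2}B\ell^{k-j}}{j!}\ge\frac{4B\delta^{k-r-1}}{r!}.$$
This proves (6.7), and hence (6.6).

By (6.2) and Rolle's theorem, $d$ has at most $j$ zeros in $I^*$. Let $z_1,\ldots,z_s$ be the interior zeros at which it changes sign. Put $S_I(x)=\pm\prod_{l\le s}\{(x-z_l)/\ell\}$, with the sign chosen so that $S_Id\ge0$ on $I^*$. Away from these points,
$$d(x)=d[z_1,\ldots,z_s,x]\prod_{l\le s}(x-z_l).$$
Hence $|d|\le C\ell^k|S_I|$ on $I^*$, by (6.3). By (6.6), $m_1-Q_I$ has the sign of $d$ and absolute value at least $|d|/4$, while $m_2-Q_I$ has the opposite sign. This proves (6.4).

Finally, let $\tau_i$ be the Taylor polynomial of $m_i$ of degree $r$ at $x_I$. Then $|m_i-\tau_i|\le B\ell^k|u|^k$ on $\mathbf R$. By (6.3) and (6.6), $|\tau_i-Q_I|\le C\ell^k$ for $|u|\le1$. The coefficients of $\tau_i-Q_I$ in $u$ are therefore at most $C\ell^k$. This gives (6.5) and the bound on the coefficients of $Q_I$. The bound for $S_I$ is clear from its definition. ∎

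**Lemma 6.3.** *Let $2\le p<\infty$. For each $\ell\in\{1,1/2,\ldots,h\}$ there are Schwartz functions $\Phi_\ell$ and $\Psi_\ell$, with Fourier transforms vanishing outside $[-1/h,1/h]$, such that*
$$\|\Phi_\ell\|_\infty\le C,\qquad \|\Phi_\ell^{(i)}\|_2+\|\Psi_\ell^{(i)}\|_2\le C_i\ell^{-i}\quad(i\ge0),\tag{6.8}$$
*and, with $E_1$ and $E_2$ denoting expectation under $P_1$ and $P_2$,*
$$\int_{[a,b]}|d|^pd\mu_1\le Ch^{kp}+C\sum_\ell\ell^{k(p-1)}\Big\{\big|(E_1-E_2)Z\Phi_\ell(X)\big|+\big|(E_1-E_2)\Psi_\ell(X)\big|\Big\}.$$

**Proof.** The points not covered by $\mathcal W$ contribute at most $Ch^{kp}$. For $I\in\mathcal W$, use $\phi_K$ as a cutoff and put $\psi_I=\phi_K(u)S_I$. The cutoff is nonnegative, equals one on $I$ and vanishes outside $I^*$. By (6.3) and (6.4),
$$\int_I|d|^pd\mu_1\le C\ell^{k(p-1)}\Big\{\int\psi_I(m_1-Q_I)\,d\mu_1-\int\psi_I(m_2-Q_I)\,d\mu_2\Big\}.\tag{6.9}$$

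Let $\tilde\psi_I$ be the convolution of $\psi_I$ with $h^{-1}K(\cdot/h)$. As functions of $u$, the $\psi_I$ range over a bounded subset of the Schwartz space. In that variable, the Fourier transform of $\psi_I-\tilde\psi_I$ is that of $\psi_I$ multiplied by $1-\phi_K(ht/\ell)$. This multiplier vanishes for $|t|\le\ell/(2h)$, and each of its derivatives is bounded uniformly in $h\le\ell$. Consequently, for every $N$, each Schwartz seminorm of $\psi_I-\tilde\psi_I$ in the variable $u$ is $O((h/\ell)^N)$.

In particular, $\tilde\psi_I$ and $\tilde\psi_IQ_I$ also range over a bounded subset of the Schwartz space. By (6.5),
$$|\psi_I-\tilde\psi_I|\,|m_i-Q_I|\le C\ell^k(h/\ell)^N(1+|u|)^{-2}.$$
The centers of intervals of length $\ell$ are at least $\ell$ apart, so the sum of $(1+|u|)^{-2}$ over these intervals is bounded uniformly in $x$. Take $N>kp$. Replacing $\psi_I$ by $\tilde\psi_I$ in (6.9) then changes the sum over $\mathcal W$ by at most
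$$C\sum_\ell\ell^{kp}(h/\ell)^N\le Ch^{kp}.$$

Now put $\Phi_\ell=\sum\tilde\psi_I$ and $\Psi_\ell=\sum\tilde\psi_IQ_I$, summing over the $I\in\mathcal W$ of length $\ell$. The asserted inequality follows. Multiplication by a polynomial does not enlarge the support of a Fourier transform, so both functions have the stated spectrum. There are at most $(b-a)/\ell$ summands, with separated centers. The $i$th derivatives of $\Phi_\ell$ and $\Psi_\ell$ are therefore $O(\ell^{-i})$ in both $L_\infty$ and $L_1$, and hence in $L_2$. This proves (6.8). ∎

**A general risk bound.** Apply Lemma 6.3 with $P_1=P$, $P_2=\hat P$ and $1/h\le n$. Let $\Phi$ be either $\Phi_\ell$ or $\Psi_\ell$, and let $\hat\Phi(t)=\int e^{-itx}\Phi(x)dx$. For $v\in\mathcal V$, Fourier inversion gives
$$(E_1-E_2)\,v(Z)\Phi(X)=\frac1{2\pi}\int_{|t|\le1/h}\hat\Phi(t)\,\frac{\phi_P(t;v)-\phi_{\hat P}(t;v)}{\phi_\varepsilon(t)}\,dt.$$
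Split the integral into the ranges $|t|\le1$ and $\lambda/2<|t|\le\lambda$, for $\lambda=2,4,\ldots,1/h$. Fix an integer $M\ge0$. By (6.8) and Plancherel's identity, the $L_2$-norm of $\hat\Phi$ on the range ending at $\lambda$ is at most $C(1+\ell\lambda)^{-M}$. The Cauchy–Schwarz inequality now yields
$$\big|(E_1-E_2)\,v(Z)\Phi(X)\big|\le C\Delta\,\Omega_\ell,\qquad \Omega_\ell=\sum_{\lambda=1,2,4,\ldots,1/h}\frac{\lambda^{1/2}(1+\ell\lambda)^{-M}}{\min_{|t|\le\lambda}|\phi_\varepsilon(t)|}.$$

Let $T\ge1$. If $q<2$, round $T$ up to a power of two and write $Z=T^{1-q/2}v_T(Z)+Z1\{|Z|>T\}$. Under both distributions, $E|Z|1\{|Z|>T\}\le BT^{1-q}$. Since $\|\Phi_\ell\|_\infty\le C$, the expression in braces in Lemma 6.3 is at most
$$C\big(T^{1-q}+T^{1-q/2}\Delta\Omega_\ell\big).$$
If $q=2$, the same bound holds because $z\in\mathcal V$. By (6.1), for $p\ge2$ and any nonrandom numbers $T_\ell\ge1$,
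$$\sup_{P\in\mathcal G}R_p(\hat m_n,P)^p\le Ch^{kp}+C\sum_\ell\ell^{k(p-1)}\big(T_\ell^{1-q}+T_\ell^{1-q/2}n^{-1/2}\Omega_\ell\big).\tag{6.10}$$

**Proof of Theorem 1.** It suffices to treat $p\ge2$. Let $1/h$ be the largest power of two with $h^{-\beta}\le(\gamma_0/5)\log n$. Then $\Omega_\ell\le Ch^{-1/2}n^{1/5}\le Cn^{1/4}$. With $T_\ell=n^{1/4}$, the sum in (6.10) is $O(n^{-(q-1)/4}+n^{-q/8})$. This is negligible compared with $h^{kp}$, which has order $(\log n)^{-kp/\beta}$. ∎

### 6.2 Proof of Theorem 2

The choices of $h$ and $T$ give
$$T^{1-q}=h^k=\rho_n,\qquad \frac{T^{2-q}}{nh^{2\beta+1}}=h^{2k},\qquad \frac{T}{nh^{\beta+1}}=h^{k+\beta}.$$
Let $\hat g_n(x)$ be the numerator of (2.3), and put $m_T(x)=E(Z1\{|Z|\le T\}|X=x)$. By (2.2),
$$E\hat g_n(x)=\int K(y)\,(m_Tf_X)(x-hy)\,dy.$$
We have $|m_T-m|\le BT^{1-q}$. Also, $mf_X$ has Hölder smoothness $k$, $\int K=1$, and all moments of $K$ of positive order vanish. Hence $|E\hat g_n(x)-m(x)f_X(x)|\le Ch^k$.

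By (3.2), $\|K_n\|_\infty+\|K_n\|_2\le Ch^{-\beta}$. The density of $Y$ is at most $B$, and $E(Z^21\{|Z|\le T\}|X,\varepsilon)\le BT^{2-q}$. Therefore
$$\mathrm{Var}\,\hat g_n(x)\le\frac{CT^{2-q}}{nh^{2\beta+1}}=Ch^{2k}.$$
Each of the $n$ independent terms of $\hat g_n(x)$ is bounded by $CT/(nh^{\beta+1})\le Ch^k$. Bernstein's inequality gives $E|\hat g_n(x)-m(x)f_X(x)|^p\le Ch^{kp}$. The same argument gives $E|\hat f_n(x)-f_X(x)|^p\le Ch^{kp}$.

On $[a,b]$ we have $f_X\ge B^{-1}$, so $|\max(\hat f_n,B^{-1})-f_X|\le|\hat f_n-f_X|$. It follows that
$$|\tilde m_n-m|\le B|\hat g_n-mf_X|+B^2|\hat f_n-f_X|.$$
This proves the local bound, and integration gives the global one. ∎

### 6.3 Proof of Theorem 3

Take $M>\beta+1/2$ in the definition of $\Omega_\ell$. Then (3.2) gives $\Omega_\ell\le C\ell^{-\beta-1/2}$. Let $h$ be the smallest number of the form $2^{-J}$ that is at least $n^{-1/(k\kappa+2\beta+1)}$. Put $T_\ell=(n\ell^{2\beta+1})^{1/q}$, which is at least one for $\ell\ge h$. Both terms in parentheses in (6.10) are then at most $C(n\ell^{2\beta+1})^{-1/\kappa}$, so
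$$\sup_{P\in\mathcal G}R_p(\hat m_n,P)^p\le C\rho_n^p+Cn^{-1/\kappa}\sum_{\ell=1,1/2,\ldots,h}\ell^{\,k(p-1)-(2\beta+1)/\kappa}.$$

If the exponent of $\ell$ is negative, the sum is dominated by its last term. Since $(nh^{2\beta+1})^{-1/\kappa}\le h^k$, the right side is $O(\rho_n^p)$. If the exponent is zero, the sum is $O(\log n)$, and if it is positive, the sum is bounded. In these two cases $\rho_n^p\le n^{-1/\kappa}$. ∎

### 6.4 Proof of Theorems 4 and 5

We use the two-point method and Assouad's lemma in their standard forms [Tsybakov (2009), Theorems 2.2 and 2.12]. They apply when two hypotheses, or any two neighboring vertices of a hypercube, are at $\chi^2$-distance $O(1/n)$ per observation. For the two-point method, total variation distance at most $1/(2n)$ also suffices. Since $R_p\ge R_1$, it is enough here to treat $p=1$.

Let $X$ have the Cauchy density $f_0$. For every error distribution, $f_Y(y)\ge c(1+y^2)^{-1}$. Below, $c_0>0$ is a small constant.

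**Proof of Theorem 4.** Use (4.2) with $T=1$ and $\pm m$, where
$$m(x)=c_0h^k\cos(x/h)K(x)/f_0(x).$$
Since $K/f_0$ is a Schwartz function, both hypotheses belong to $\mathcal F$ for all $h\le1$ if $c_0$ is small. The function $K$ is analytic and not identically zero, so $\int_a^b|m|f_0\ge ch^k$ for small $h$.

The total variation distance per observation is $\|g\|_1$, where $g=(mf_0)*F_\varepsilon$. The Fourier transform of $g$ vanishes for $|t|<1/h-1$. Also $|g|\le f_Y$. Hence, for $L\ge1$ and $\alpha'=\min(\alpha,1)$,
$$\|g\|_1\le(2L)^{1/2}\|g\|_2+P(|Y|>L)\le CL^{1/2}\exp\{-(1/h-1)^\beta/\gamma_1\}+CL^{-\alpha'}.$$
Take $L=n^{2/\alpha'}$ and $1/h=C_1(\log n)^{1/\beta}$ with $C_1$ large. Then $\|g\|_1=o(1/n)$, and the two-point method applies. ∎

**Proof of Theorem 5.** Choose a $C^\infty$ function $H$ supported in $(-1/2,1/2)$, with $H(0)\ne0$ and vanishing moments of orders $0,\ldots,\lceil\beta\rceil+1$. A derivative of sufficiently high order of a suitable bump function will do. If $\phi_H$ is its Fourier transform, then
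$$w(s)=|s|^{-\beta}\sum_{j\le2}|\phi_H^{(j)}(s)|$$
is integrable and square integrable. For $\xi\in[a,b]$ and $h\le1$, put
$$m_\xi(x)=c_0h^kH\Big(\frac{x-\xi}h\Big)\Big/f_0(x),\qquad g_\xi=(m_\xi f_0)*F_\varepsilon.$$
The Fourier transform of $g_\xi$ is $c_0h^{k+1}e^{it\xi}\phi_H(ht)\phi_\varepsilon(t)$. By (4.1), this transform and its first two derivatives are bounded by $Ch^{k+\beta+1}w(ht)$. Fourier inversion and Plancherel's identity give
$$\sup_y(1+y^2)|g_\xi(y)|\le Ch^{k+\beta},\qquad\int(1+y^2)g_\xi^2\,dy\le Ch^{2k+2\beta+1}.$$
Consequently,
$$\sup_y\frac{|g_\xi|}{f_Y}\le Ch^{k+\beta},\qquad\int\frac{g_\xi^2}{f_Y}\,dy\le Ch^{2k+2\beta+1}.\tag{6.11}$$

Take $h$ and $T$ as in Theorem 2. Put $\xi_i=a+(i-1/2)h$ for $1\le i\le(b-a)/h$. Use (4.2) with $m=\sum_i\sigma_im_{\xi_i}$, where $\sigma_i=\pm1$. The supports are disjoint, so for small $c_0$ we have $m\in\Sigma$ and $|m|\le h^k/2=T^{1-q}/2$. All these distributions belong to $\mathcal F$.

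By (4.3) and (6.11), changing one sign gives
$$\chi^2\le CT^{q-2}h^{2k+2\beta+1}=Ch^{k\kappa+2\beta+1}=C/n.$$
Each sign carries an $L_1(P_X)$ separation of order $h^{k+1}$, and there are of order $1/h$ signs. Assouad's lemma gives the global bound $ch^k=c\rho_n$. The two hypotheses $\pm m_x$ give the local bound. ∎

### 6.5 Proof of Theorem 6

Fix a linear estimator with weights $W_j=W_{n,j}(x;Y_1,\ldots,Y_n)$, and let $R$ be its maximal risk at $x$ over $\mathcal F$. Put $h=n^{-1/(k\kappa+\kappa\beta+1)}$, and let $m_x$ and $g_x$ be as in Section 6.4. Write $|m_x(x)|=c_1h^k$. We may assume that $R\le c_1h^k/4$, since otherwise there is nothing to prove. We use two members of $\mathcal F$. In both, $X$ has density $f_0$, so the $Y_j$ have the same distribution.

In the first, $Z=m_x(X)$. By (6.11),
$$E(Z_j|Y_1,\ldots,Y_n)=\frac{g_x(Y_j)}{f_Y(Y_j)}=C_2h^{k+\beta}s_j,$$
where $s_j$ is a function of $Y_j$ with $|s_j|\le1$ and $Es_j^2\le C_3h$. Jensen's inequality gives
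$$E\Big|C_2h^{k+\beta}\sum_jW_js_j-m_x(x)\Big|\le R.$$
Apply Markov's inequality to this quantity and to $\sum_js_j^2$. With probability at least $1/4$,
$$\Big|\sum_jW_js_j\Big|\ge ch^{-\beta}\qquad\text{and}\qquad\sum_js_j^2\le4C_3nh.\tag{6.12}$$

In the second, use (4.2) with $m=0$ and $T=(nh)^{1/q}$. Then $Z_j=T\zeta_j$, where the $\zeta_j$ are independent of each other and of the $Y$'s. They take each of the values $\pm1$ with probability $\eta/2$ and are otherwise zero, with $\eta=1/(nh)$. For large $n$, $\eta\le1/2$.

Condition on the $Y$'s, and write $E'$ for the conditional expectation. By the intermediate value theorem, there are $\theta_j\in[-\pi/2,\pi/2]$ with
$$\sin\theta_j=s_j\nu_j,\qquad\text{where }\nu_j=1-\eta(1-\cos\theta_j)=E'e^{i\theta_j\zeta_j}.$$
Independence gives
$$E'\Big\{\zeta_j\sin\Big(\sum_l\theta_l\zeta_l\Big)\Big\}=\eta\sin\theta_j\prod_{l\ne j}\nu_l=\eta s_j\prod_l\nu_l.$$
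Since $1-\cos\theta_l\le\sin^2\theta_l\le s_l^2$, we have $\nu_l\ge\exp(-2\eta s_l^2)$. The sine is bounded by one, so
$$E'\Big|\sum_jW_jZ_j\Big|\ge T\eta\,\Big|\sum_jW_js_j\Big|\exp\Big(-2\eta\sum_js_j^2\Big).$$
On the event (6.12), the right side is at least $c(nh)^{-1/\kappa}h^{-\beta}=ch^k$. The regression function is zero in this model, so $R\ge ch^k$. ∎

### 6.6 Proof of Theorem 7

(i) Put $\delta=n^{-1/\kappa}$, so that $n\delta=n^{1/q}$. Let $X=b$ with probability $\delta$, and $X=a$ otherwise. Let $Z=0$, except that, given $X=b$, it equals $\sigma c_0n^{1/q}$ with probability $1/(2n\delta)$. The two hypotheses are $\sigma=\pm1$.

We have $m(a)=0$, $m(b)=\sigma c_0/2$ and $E|Z|^q=c_0^q/2$. For small $c_0$, both distributions belong to $\mathcal G$. Their total variation distance is $1/(2n)$, and the $p$th power of the $L_p(P_X)$ distance between their regression functions is $c_0^p\delta$. The two-point method gives the result.

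(ii) Since $\varepsilon$ is not constant, there are disjoint compact intervals $J_1$ and $J_2$ of positive $F_\varepsilon$-measure. Choose an open interval $U\subset[a,b]$ shorter than the distance between them. Put $f^*=\Lambda*F_\varepsilon$, where $\Lambda(x)=e^{-|x|}/2$. Then $f^*(x+s)\ge e^{-|s|}f^*(x)$ for all $x$ and $s$.

Let $f_1$ be the density proportional to $f^*$ outside $U$ and zero on $U$. For every $y$, at least one of the sets $y-J_1$ and $y-J_2$ misses $U$. Integrating over the corresponding $J_i$ shows that $f_1*F_\varepsilon\ge cf^*$. Let $f_2$ be the uniform density on the middle third of $U$. Since $f_2\le C\Lambda$,
$$f_2*F_\varepsilon\le Cf^*\le C\,f_1*F_\varepsilon.$$

Let $X$ have density $f=(1-\delta)f_1+\delta f_2$, with $\delta=n^{-1/2}/2$. Choose $m\in\Sigma$ vanishing outside $U$, with $|m|\le1/2$, and equal to a constant $c_0>0$ on the middle third of $U$. Use (4.2) with $T=1$ and the two functions $\pm m$, so that $|Z|=1$. Since $mf=c_0\delta f_2$, (4.3) gives
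$$\chi^2\le C\delta^2\int\frac{(f_2*F_\varepsilon)^2}{f_1*F_\varepsilon}\,dy\le C\delta^2\le C/n.$$
The $p$th power of the $L_p(P_X)$ distance between $m$ and $-m$ is $(2c_0)^p\delta$. The two-point method completes the proof. ∎
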